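# Masked Diffusion Needs Only One Order per Sequence: Data-Dependent Schedules Close the Few-Step ELBO Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models (MDMs) can decode many tokens per step, but their variational objective (ELBO) charges for doing so. With $K$ steps, the worst-case excess loss per token is of order $1/K$, even when every position learns its own noise schedule. Is this a limit of parallel decoding, or only of the objective? We show that it is a limit of the objective, and that letting the multivariate schedule read the clean sequence removes it. Take any $K$-step sampler with factorized steps, for length $L$ and vocabulary size $d$. We construct a model, with one more step and $O(K\log(KLd))$ padding tokens, whose ELBO on every sequence is at least the sampler's exact log-likelihood minus $O(K\log(KLd))$. We then determine the worst-case rate of this objective. For a fixed vocabulary, and up to an additive $O(\log^2 L)$ per sequence, the optimal excess loss per token is $\exp(-\exp(\Theta(K)))$.

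## 1 Introduction

Autoregressive models (ARMs) spend one network call on each token. MDMs (Sahoo et al., 2024a; Shi et al., 2024) promise fewer calls by unmasking several positions at once. Tokens unmasked together are drawn independently, and the ELBO pays for the dependence that this ignores (Li and Cai, 2025; Lavenant and Zanella, 2025). Few-step samplers are therefore often trained by distillation (Deschenaux and Gulcehre, 2025), which no longer optimizes a likelihood bound.

Another response is to learn the decoding order. Garg, Kohli and Sarawagi (2025) showed that giving each position its own noise schedule turns the ELBO into an average of autoregressive losses over a learnable distribution of orders. They restrict attention to state-independent orders. Other models let the order depend on the sequence (Wang et al., 2025; Hong et al., 2026; Fox et al., 2026).

Even a schedule that depends on the sequence masks positions independently. A fast sampler, however, may reach one sequence along exponentially many orders, with a posterior that is far from independent. Its ELBO can then be poor although its likelihood is good. This leads to our question: *can the ELBO with a learned noise schedule match the best few-step sampler, and how quickly does it approach the data entropy?*

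**Our Contributions** We prove that the ELBO with data-dependent schedules can match the exact likelihood of every factorized sampler, on every sequence, up to $O(K\log(KLd))$ nats (Theorem 3.1). The power-law schedules of Garg et al. suffice once their exponents depend on the data. We prove that the optimal worst-case gap then decays doubly exponentially in $K$, and no faster (Theorem 3.4). Without data dependence it decays as $1/K$ (Proposition 3.3). These results describe the optimum of the objective over unrestricted networks.

## 2 Background

Sequences lie in $[d]^L$, where $d,L\ge2$, and logarithms are natural. A *state* is an element of $([d]\cup\{\mathbf m\})^L$, where $\mathbf m$ is the mask. We write $y\preceq y'$ if $y'$ agrees with $y$ wherever $y$ is unmasked.

**Reverse process.** A *$K$-step model* is a Markov chain $Y_0\preceq\dots\preceq Y_K$ that starts fully masked, ends fully unmasked, and has factorized steps:

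$$p_k(y'\mid y)=\prod_{\ell=1}^L p_{k,\ell}(y'_\ell\mid y).$$

Each masked position independently stays masked or takes a value, with probabilities that may depend on the whole current state. This class contains the usual MDM sampler with any schedule and any factorized denoiser, distilled or not. It also contains samplers that choose positions by a deterministic function of the state.

An *order* $\tau\in[K]^L$ records the step at which each position is unmasked. A pair $(x,\tau)$ specifies a trajectory, and we denote its probability by $p(x,\tau)$. The likelihood is $p(x)=\sum_\tau p(x,\tau)$.

**Forward process.** Fix a grid $1=t_0>\dots>t_K=0$. A multivariate schedule makes the $\tau_\ell$ independent given $x$, with

$$q(\tau_\ell\le k\mid x)=\alpha_{t_k,\ell}(x).$$

The schedule is *fixed* if it does not depend on $x$, as in Garg et al. A fixed schedule may still be learned from the data distribution. Otherwise the schedule is *data-dependent*. It is a *power law* if $\alpha_{t,\ell}(x)=1-t^{w_\ell(x)}$. We regard the grid as part of the schedule.

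**Objective.** The negative ELBO is

$$\mathcal L(x)=\mathbb E_{\tau\sim q(\cdot\mid x)}\log\frac{q(\tau\mid x)}{p(x,\tau)}\ \ge\ -\log p(x).$$

For a data distribution $P$, the *gap* is $\mathbb E_P\mathcal L-H(P)$. It is at least $\mathrm{KL}(P\|p)$.

## 3 Equivalence of the Learned ELBO and the Exact Likelihood

### 3.1 Replacing the Sum over Orders by One Order

Write $x1^b$ for $x$ followed by $b$ constant padding tokens.

**Theorem 3.1.** *Let $p$ be any $K$-step model on $[d]^L$. For some $b=O(K\log(KLd))$, there are a $(K+1)$-step model on $[d]^{L+b}$ and a data-dependent power-law schedule such that*

$$\mathcal L(x1^b)\le-\log p(x)+O\big(K\log(KLd)\big)\qquad\text{for every }x\in[d]^L .$$

*The implied constants are absolute.*

**Corollary 3.2.** *For every $P$, the optimal $(K+1)$-step gap on padded data is at most $\inf_p\mathrm{KL}(P\|p)+O(K\log(KLd))$, where $p$ ranges over all $K$-step models.*

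Thus no method of training a factorized sampler can beat the optimum of this ELBO in KL divergence by more than one step and these logarithmic terms.

The schedule in Theorem 3.1 concentrates on a single order for each $x$. Simply choosing the most likely order under $p$ could lose about $L\log K$ nats, so the sampler itself must be rebuilt.

To rebuild it, expose each step one position at a time. For $u=(k-1)L+j$ with $1\le j\le L$, let $W_u$ agree with $Y_k$ on the first $j$ positions and with $Y_{k-1}$ elsewhere. Put $W_0=Y_0$. We reach each value of each $W_u$ along one trajectory that carries nearly its full probability. The new steps are generated by Algorithm 1.

> **Algorithm 1: Random construction of step $k$**
>
> **Input:** a target index $u=(k-1)L+j$ and one of the modes below. The stored draws are made once, independently for every state $y$.
>
> - **Thin($i$), for $0\le i\le j$.** Store $z\sim p_k(\cdot\mid y)$. At $y$, the new step copies $z$ on positions $1,\dots,i$. It samples positions $i+1,\dots,j$ from $p_k(\cdot\mid y)$ and leaves the others unchanged.
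> - **Jump($v$), for $1\le v\le(k-1)L$.** Store a draw $z$ from the law of $W_u$ given $W_v=y$, or any completion of $y$ if that law is undefined. At $y$, the new step moves to $z$.

Both modes give factorized steps. Thinning handles targets whose predecessors are more likely than they are. A trajectory with a less likely predecessor must have passed through a partial state about as likely as the target. Unmasking is irreversible, so the target extends that partial state, and one jump reaches it.

### 3.2 Relationship between the Gap and the Number of Steps

Let $G^{\rm fix}_K(L)$ be the supremum over $P$ of the infimum of the gap over $K$-step models and fixed schedules. Define $G^{\rm data}_K(L)$ in the same way with data-dependent schedules. Neither definition allows padding.

**Proposition 3.3.** *For even $L$,*

$$\tfrac12\left(\tfrac LK-1\right)\log d-\log L\ \le\ G^{\rm fix}_K(L)\ \le\ \tfrac LK\log d .$$

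The upper bound is the familiar rate for the linear schedule. The lower bound says that learning a fixed schedule cannot improve that rate. Data dependence changes it.

**Theorem 3.4.** *There are $c,C>0$, depending only on $d$, such that for all $K$ and $L$,*

$$Le^{-C4^K}-\log L\ \le\ G^{\rm data}_K(L)\ \le\ CLe^{-e^{cK}}+C\log^2L .$$

*The upper bound is achieved with a power-law schedule, and it bounds $\mathcal L(x)+\log P(x)$ for every $x$. The lower bound holds for $\mathrm{KL}(P\|p)$, and hence for every variational family.*

For the upper bound, the mask pattern serves as shared randomness that coordinates the next step. That step in turn creates a richer pattern. We show that this randomness can be multiplied by $e^{2^j}$ in one step, except in $O(1)$ windows of length $O(2^j)$ on a logarithmic scale. Smaller values of $j$ cross those windows. Growing from $s_0$ nats to order $L$ therefore takes $O(\log\log(L/s_0))$ steps. The construction of Section 3.1 then converts likelihood into ELBO.

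## 4 An Example

Let $L$ be even, and partition the pairs of positions into $L-1$ perfect matchings. Choose one matching $M$ uniformly. Give both positions of each matched pair the same uniform value, independently across pairs. Call the resulting distribution $P_{\rm pair}$.

A fixed schedule cannot separate the pairs of every matching. Its gap obeys the lower bound of Proposition 3.3, with or without padding.

A data-dependent schedule needs three steps and $b=\lceil\log_2(L-1)\rceil$ padding tokens:

1. Unmask each padding token with probability $1/2$. The resulting pattern names $M$.
2. Draw one token from each pair uniformly.
3. Copy each drawn token to its partner and unmask the remaining padding.

The schedule assigns to $x$ the order for one matching consistent with $x$. The loss is $b\log2+\frac L2\log d$, and the entropy is at least $\frac L2\log d$. For $L=1024$ and $d=2$, the three-step gap is at most 10 bits. Every fixed three-step schedule has a gap of at least 160 bits.

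## 5 Discussion and Future Work

Garg et al. ask whether learned schedules can discover independence structure. With a fixed schedule, a small few-step gap certifies that tokens decoded together are nearly conditionally independent, by (2) below. With a data-dependent schedule, every distribution has a small gap after few steps. The order can carry the missing dependence, so a small gap is no longer evidence of structure.

Our models are lookup tables and may be exponentially large. We do not show that gradient descent finds them. Theorem 3.1 depends only logarithmically on the vocabulary size, but the constants in Theorem 3.4 are very large and grow rapidly with it. Open problems include the exact base of the double exponential, the removal of padding from Theorem 3.1, and the best rate for networks of polynomial size.

## References

- J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.*, 2015.
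- E. Bolthausen. A note on the diffusion of directed polymers in a random environment. *Comm. Math. Phys.*, 1989.
- S. Chen, K. Cong, J. Li. Optimal inference schedules for masked diffusion models. arXiv:2511.04647, 2025.
- J. Deschenaux, C. Gulcehre. Beyond autoregression: Fast LLMs via self-distillation through time. ICLR, 2025.
- D. Fox, S. Bowyer, S. Liu, L. Aitchison, R. Santos-Rodriguez, M. Yang. Learning generation orders for masked discrete diffusion models via variational inference. arXiv:2602.23968, 2026.
- P. Garg, B. Kohli, S. Sarawagi. Masked diffusion models are secretly learned-order autoregressive models. arXiv:2511.19152, 2025.
- M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
- T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
- S. Hayakawa et al. Distillation of discrete diffusion through dimensional correlations. ICML, 2025.
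- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.
- C. Hong, S. Lee, J. C. Ye. Unifying masked diffusion models with various generation orders and beyond. arXiv:2602.02112, 2026.
- H. Jiang, N. Haghtalab, L. Chen. Diffusion language models are provably optimal parallel samplers. arXiv:2512.25014, 2025.
- H. Lavenant, G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544, 2025.
- G. Li, C. Cai. A convergence theory for diffusion language models: An information-theoretic perspective. arXiv:2505.21400, 2025.
- S. Sahoo et al. Simple and effective masked diffusion language models. NeurIPS, 2024a.
- S. Sahoo et al. Diffusion models with learned adaptive noise. NeurIPS, 2024b.
- D. Saxton, A. Thomason. Hypergraph containers. *Invent. Math.*, 2015.
- C. Secchi, G. Zanella. Schedule optimization for tau-leaping in masked discrete diffusion. arXiv:2609.21960, 2026.
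- J. Shi et al. Simplified and generalized masked diffusion for discrete data. NeurIPS, 2024.
- M. J. Wainwright. The data geometry of masking diffusion: Certified-optimal schedules via unmasking growth complexity. arXiv:2608.13520, 2026.
- Z. Wang et al. Learning-order autoregressive models with application to molecular graph generation. ICML, 2025.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.
- J. Yoo, W. Kim, C. Lee, S. Hong. Infinite mask diffusion for few-step distillation. arXiv:2605.10518, 2026.

# Appendix

## A Related Work

Li and Cai (2025), Lavenant and Zanella (2025), Chen et al. (2025), Wainwright (2026) and Secchi and Zanella (2026) analyze factorization error when masking is independent of the sample. The upper bound in Proposition 3.3 belongs to that line of work. Yoo et al. (2026) prove a lower bound on factorization error for the standard process and respond by enlarging the mask alphabet. Hayakawa et al. (2025) use mixtures of factorized denoisers. We keep one mask symbol and factorized steps.

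Input-dependent multivariate schedules were introduced for Gaussian diffusion by Sahoo et al. (2024b). Wang et al. (2025) learn a variational distribution over sequential orders, and Hong et al. (2026) learn a scheduler jointly with the denoiser. Closest to our setting, Fox et al. (2026) use the same class of reverse models and leave the choice of posterior family for further study. Theorem 3.1 shows that independent unmasking times already suffice, up to its stated overheads.

Jiang et al. (2025) simulate sampling circuits using scratch tokens, and they read control information from the mask pattern. Our padding is a small instance of that device. Their scratch space holds the circuit's random bits and gates, whereas ours holds $O(K\log(KLd))$ bits. Theorem 3.4 uses none.

Several proof ideas come from elsewhere. Fixing one random transition per state is a form of soft covering (Wyner, 1975; Han and Verdú, 1993). The greedy boxes in Section B.3 resemble density-restoring partitions (Göös et al., 2017) and containers (Balogh et al., 2015; Saxton and Thomason, 2015). Lemma B.8 uses the second-moment method for directed polymers (Bolthausen, 1989).

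## B Proofs

### B.1 Proof of Theorem 3.1

Write $p^*(x)=\max_\tau p(x,\tau)$.

We *smooth* a $K$-step model as follows. At every masked position, mix its transition law with weight $1/(2KL)$ on a uniform permitted symbol. The mask is permitted except in step $K$. Every permitted symbol then has probability at least

$$\delta=\frac1{2KL(d+1)}.$$

Every trajectory keeps at least half its probability, because $(1-\frac1{2KL})^{KL}\ge\frac12$.

**Lemma B.1.** *Let $D=7KL^3\log(d+1)$. For every $K$-step model $p$, there is a family of at most $D^K$ models with $K$ steps such that each $x$ has a member $\tilde p$ with $\tilde p^*(x)\ge\frac12\delta^Kp(x)$.*

*Proof.* Smooth $p$, and let $\nu_u$ be the law of $W_u$ in the smoothed model. Passing from $W_u$ to $W_{u+1}$ updates one position. Given the entire past, each permitted outcome has probability at least $\delta$. Hence, along every trajectory,

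$$\nu_{u+1}(W_{u+1})\ge\delta\,\nu_u(W_u).\tag{1}$$

A *partial model* is a model whose last step may leave masks. A $k$-step partial model *serves* $(u,w)$ if one of its trajectories ends at $w$ and has probability at least $\delta^k\nu_u(w)$. By induction on $k$, we construct a family $\mathcal M_k$ of size at most $D^k$ that serves every $(u,w)$ with $u\le kL$ and $\nu_u(w)>0$.

The case $k=0$ is trivial. For $k\ge1$, appending an idle step to each member of $\mathcal M_{k-1}$ handles $u\le(k-1)L$.

Now fix $u=(k-1)L+j$. Extend every member of $\mathcal M_{k-1}$ by Algorithm 1 in each of its at most $2KL$ modes, with all draws independent. Fix $w$ with $\nu_u(w)>0$. We list events that each cause $(u,w)$ to be served.

*Thinning.* Call a possible predecessor $y$ of $w$ *heavy* if $\nu_{(k-1)L}(y)\ge\nu_u(w)$. For such $y$, put

$$a_i=\prod_{\ell\le i}p_{k,\ell}(w_\ell\mid y),\qquad r_y=\Pr(Y_{k-1}=y\mid W_u=w)=\frac{\nu_{(k-1)L}(y)\,a_j}{\nu_u(w)}.$$

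We have $a_0=1\ge r_y\ge a_j$ and $a_{i+1}\ge\delta a_i$. So some $i\le j$ satisfies $r_y\le a_i\le r_y/\delta$.

Take the Thin($i$) extension of a member that serves $((k-1)L,y)$. With probability $a_i\ge r_y$, its stored draw at $y$ agrees with $w$ on the first $i$ positions. In that case it has a trajectory to $w$ of probability at least

$$\delta^{k-1}\nu_{(k-1)L}(y)\frac{a_j}{a_i}=\delta^{k-1}\nu_u(w)\frac{r_y}{a_i}\ge\delta^k\nu_u(w).$$

*Jumping.* Call $(v,y)$ *level* if $v\le(k-1)L$ and $\delta\nu_u(w)\le\nu_v(y)<\nu_u(w)$. Take the Jump($v$) extension of a member that serves $(v,y)$. It sends $y$ to $w$ with probability

$$\Pr(W_u=w\mid W_v=y)\ge\Pr(W_v=y\mid W_u=w).$$

In that case it serves $(u,w)$, since $\delta^{k-1}\nu_v(y)\ge\delta^k\nu_u(w)$.

*Total probability.* Consider a trajectory with $W_u=w$ whose predecessor $Y_{k-1}$ is not heavy. Since $\nu_0(W_0)=1$, there is a first $v\le(k-1)L$ with $\nu_v(W_v)<\nu_u(w)$. By (1), the pair $(v,W_v)$ is level.

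So every trajectory through $w$ has a heavy predecessor or a level pair, and the probabilities of the listed events sum to at least one. The events involve different stored draws and are therefore independent. They all fail with probability at most $1/e$.

Repeat the construction $\lceil L\log(d+1)\rceil+1$ times. By a union bound over $w$, some outcome serves all pairs $(u,w)$. Doing this for the $L$ values of $j$, and adding the idle extensions, multiplies the family size by at most $D$.

At $k=K$, keep only the extensions built for $u=KL$. These unmask every position, so they are models. Finally, $\nu_{KL}(x)\ge p(x)/2$. ∎

**Lemma B.2.** *Let $\mathcal M$ be a family of at most $2^b$ models with $K$ steps on $[d]^L$. There are a $(K+1)$-step model and a data-dependent power-law schedule with*

$$\mathcal L(x1^b)\le-\log\max_{p\in\mathcal M}p^*(x)+b\log2+1\qquad\text{for all }x.$$

*Alternatively, the same bound can be achieved for $\mathcal L(xz)$, for all $z\in[d]^b$, with $b\log(2d)$ in place of $b\log2$.*

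*Proof.* The first step unmasks each of the last $b$ positions with probability $1/2$. The resulting pattern selects a member of $\mathcal M$, which runs on the first $L$ positions. The pattern is kept until the last step, which unmasks the rest. The last $b$ positions receive the value $1$ in the first version and uniform values in the second.

Each sequence thus has an order $\tau^*$ whose probability is at least $2^{-b}$, respectively $(2d)^{-b}$, times $\max_pp^*(x)$. Smooth this model, which costs at most $\log2$. All trajectories now have positive probability, so the loss is continuous in $q$.

Take $t_k=e^{-R^k}$ for $1\le k\le K$, and $w_\ell=R^{1/2-\tau^*_\ell}$. Then

$$\alpha_{t_k,\ell}=1-\exp\big(-R^{k+1/2-\tau^*_\ell}\big)\longrightarrow\mathbf 1\{k\ge\tau_\ell^*\}\qquad(R\to\infty).$$

There are finitely many sequences and $\log2<1$, so one large $R$ works for all of them. ∎

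Lemmas B.1 and B.2, with $b=\lceil K\log_2D\rceil$, prove Theorem 3.1. Averaging over $P$ gives Corollary 3.2. ∎

### B.2 Proof of Proposition 3.3

Factor $p(x,\tau)$ into the probabilities of the unmasking decisions and the probabilities of the token values. For each $x$, the first factor is a distribution over $\tau$, so it contributes a nonnegative KL divergence to the loss. Under a fixed schedule, $\tau$ is independent of $X\sim P$. The second factor therefore contributes at least the corresponding conditional entropies:

$$\text{gap}\ \ge\ \mathbb E_\tau\sum_\ell H\big(X_\ell\mid X_{\{i:\tau_i<\tau_\ell\}}\big)-H(P).\tag{2}$$

Equality holds for the model that follows the schedule and uses the true conditional marginals.

*Upper bound.* Let $f(t)=\sum_\ell\mathbb E_S H(X_\ell\mid X_{S\setminus\ell})$, where $S$ contains each position independently with probability $t$. This function is nonincreasing and lies in $[0,L\log d]$. The chain rule along a uniformly random order gives $\int_0^1f=H(P)$. The linear schedule has expected loss $\frac1K\sum_{k=0}^{K-1}f(k/K)$, which exceeds the integral by at most $L\log d/K$.

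*Lower bound.* Take $P_{\rm pair}$, whose entropy is at most $\frac L2\log d+\log L$. Condition each term of the sum in (2) on $M$, which can only decrease it. A matched pair then contributes $2\log d$ if its positions share a step, and $\log d$ otherwise.

For every $\tau$, at least $\frac L2(\frac LK-1)$ pairs of positions share a step. Each belongs to $M$ with probability $1/(L-1)$. This gives the bound. Constant padding does not affect the argument. ∎

### B.3 Proof of the Upper Bound in Theorem 3.4

In this section constants depend only on $d$, and $L$ is larger than such a constant. The main task is the following statement about likelihoods.

**Proposition B.3.** *Let $\log^2L\le s_0\le L/3$ and $\emptyset\ne A_0\subseteq[d]^L$. Some model with $O(1+\log\log(L/s_0))$ steps has $p(x)\ge e^{-5s_0}/|A_0|$ on at least $e^{-5s_0}|A_0|$ elements of $A_0$.*

We work first inside a set $Z$ of $N=\lfloor d^{-36}L\rfloor$ positions.

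#### Passing to a homogeneous subset

Let $j_{\max}$ be the least $j\ge3$ with $2^j\ge\log(L/s_0)$. For each *scale* $j\in\{3,\dots,j_{\max}\}$, put

$$\beta_d=e^{-2^{j+1}},\qquad\beta_a=\beta_{a+1}^5\quad(0\le a<d).$$

The dependence of $\beta_a$ on $j$ is implicit. A *$(j,a)$-box* is a set

$$\big\{x:\ \#\{\ell\in F:x_\ell\le a\}\le\beta_a|F|\big\},\qquad F\subseteq Z,\quad|F|\ge\beta_0^aN .$$

Every $(j,0)$-box is the whole space, and every $(j,d)$-box is empty.

For each $(j,a)$ separately, start from $A_0$ and repeatedly remove the largest intersection of a $(j,a)$-box with the remaining points. Call the removed sets *cells*. Label a point by the largest member of $\{0,1,2,4,8,\dots\}$ that does not exceed $\log(|A_0|/|\text{its cell}|)$. Points in no box get the label $\infty$.

The points with finite label $c$ lie in at most $e^{2c+1}$ cells. By the greedy choice, any box contains at most $e^{-c}|A_0|$ of them.

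There are $e^{O((\log\log L)^2)}\le e^{s_0}$ vectors of labels. Let $A$ be the largest class of points sharing one vector $(c_{j,a})$, and let $P_A$ be uniform on $A$. Then $|A|\ge e^{-s_0}|A_0|$, $c_{j,0}=0$ and $c_{j,d}=\infty$. Moreover:

- **(H1)** If $c_{j,a}<\infty$, then $A$ is covered by at most $e^{2c_{j,a}+1}$ boxes of type $(j,a)$.
- **(H2)** Every $(j,a)$-box has $P_A$-mass at most $e^{s_0-c_{j,a}}$.

#### Certificates and moves

For now, the model draws a uniform *tag* from $\lceil e^{s_0}\rceil$ values before it starts. The tag is part of the state and never changes. For a measure $\gamma$ on pairs $(x,y)$, write $\gamma_X,\gamma_Y$ for its marginals and $|\gamma|$ for its total mass.

Let $\nu$ be the current law of the state. A *certificate with reserve $s$* is a measure $\gamma$ on pairs with $y\preceq x$ such that

$$\gamma_X\le P_A,\qquad\gamma_Y\le\nu,\qquad\gamma(x,y)\le e^{-s}P_A(x).$$

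We also require that it involve at most $e^{56s}$ states, each with at most $2s$ unmasked positions, all in $Z$. Initially, the product of $P_A$ and the tag law is a certificate of mass one and reserve $s_0$.

Let $\mu$ be a probability law on completions of a state $y$. A *move for $\mu$ with cost $s$ and yield $g$* consists of a factorized transition $\kappa$ from $y$ that acts only in $Z$, and a measure $\lambda$ on pairs with $y'\preceq x$, such that

$$|\lambda|\ge\tfrac12,\qquad\lambda_Y\le\kappa,\qquad\lambda_X\le e^s\mu,\qquad\lambda(x,y')\le e^{-g}\mu(x).$$

We also require that $\lambda$ involve at most $e^{28g}$ states, each with at most $g$ newly unmasked positions.

We use the following fact twice. If $\Phi\ge0$ and $\mathbb E\Phi^2\le4a\,\mathbb E\Phi$, then

$$\mathbb E\min(\Phi/4,a)\ge\tfrac3{16}\mathbb E\Phi.\tag{3}$$

It follows from $\min(\Phi,4a)\ge\Phi-\Phi^2/(16a)$.

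**Lemma B.4.** *Let $\gamma$ have reserve $s\ge s_0$ and mass at least $e^{-s}$, and let $g\ge2s$. Suppose that at each of its states, every law $\mu\le e^{58s}P_A$ on completions has a move with cost $s$ and yield $g$. Then one more step gives a certificate with reserve $g$ and mass at least $|\gamma|/32$.*

*Proof.* Discard the states with $\gamma_Y(y)<\frac12e^{-56s}|\gamma|$, and let the model idle there. At least half the mass remains. For each remaining $y$, the law $\mu_y=\gamma(\cdot\mid y)$ satisfies $2\mu_y\le e^{58s}P_A$.

Start with $\rho=\mu_y$ and put $w=e^{-s}/2$. While $|\rho|\ge\frac12$, take a move $(\kappa,\lambda)$ for $\rho/|\rho|\le2\mu_y$ and subtract $w\lambda_X$ from $\rho$. The remainder stays nonnegative and loses between $w/2$ and $w$ of its mass. The process therefore stops, after at least $1/(2w)$ rounds.

Choose one of these moves $(\kappa^y,\lambda^y)$ uniformly, independently for each $y$. Then $\mathbb E\lambda^y_X\le2\mu_y$. Use $\kappa^y$ as the next transition from $y$, and set $\Lambda=\sum_y\gamma_Y(y)\lambda^y$. Its state marginal is dominated by the new state law. Also $|\Lambda|\ge|\gamma|/4$ and $\Lambda(x,y')\le2e^{-g}P_A(x)$.

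The variable $\Phi(x)=\Lambda_X(x)$ has mean at most $2P_A(x)$. It is a sum of independent terms, each at most $2e^s\gamma(x,y)\le2P_A(x)$. Hence $\mathbb E\Phi(x)^2\le4P_A(x)\mathbb E\Phi(x)$. By (3), some choice of moves has

$$\sum_x\min\big(\Phi(x)/4,\,P_A(x)\big)\ge\tfrac3{64}|\gamma|.$$

Rescale row $x$ of $\Lambda$ to have mass $\min(\Phi(x)/4,P_A(x))$. The three certificate inequalities then hold. The size requirements follow from $56s+28g\le56g$ and $2s+g\le2g$. ∎

#### Two moves

**Lemma B.5.** *If $s_0\le s\le d^{-25}N$, the hypothesis on moves in Lemma B.4 holds with $g=2s$.*

*Proof.* Choose $n=\lfloor d^{24}s/(3\log d)\rfloor$ masked positions in $Z$, and put $m=d^{-24}n$. Let $S$ contain each of them independently with probability $d^{-24}$. For a completion $z$, let $\kappa$ write $z_S$.

Call $S$ *good* if $m/2\le|S|\le2m$ and $\mu(x_S=z_S)\ge d^{-3m}$. For $z\sim\mu$, this fails with probability at most $2e^{-m/8}+d^{-m}$. Fix a $z$ for which it fails with probability at most $\frac12$.

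For good $S$, define $\lambda(x,S)=\Pr(S)\,\mu(x\mid x_S=z_S)$. Then

$$\lambda_X\le d^{3m}\mu\le e^s\mu,\qquad\lambda(x,S)\le d^{-12m+3m}\mu(x)\le e^{-2s}\mu(x).$$

There are at most $(en/2m)^{2m}\le e^{17s}$ good sets, and each has size at most $2m\le g$. ∎

Call scale $j$ *usable at $s$* if $s\le\beta_0^{d+1}N$ and no $c_{j,a}$ lies in $[s/8,\ 2s\beta_0^{-2}]$.

**Lemma B.6.** *If scale $j$ is usable at $s\ge s_0$, the hypothesis on moves in Lemma B.4 holds with some $g\ge e^{2^j}s$.*

*Proof.* Since $c_{j,0}=0$ and $c_{j,d}=\infty$, some $a<d$ has $c_{j,a}<s/8$ and $c_{j,a+1}>2s\beta_0^{-2}$. Put

$$\epsilon=\beta_{a+1}/4,\qquad n=\left\lfloor\frac s{200\epsilon^4}\right\rfloor,\qquad m=\epsilon^3n,\qquad g=\frac m4\log\frac1\epsilon .$$

Then $\epsilon\le e^{-16}$ and $\beta_0\le\beta_a\le\epsilon^4$. Also $m\ge s/(400\epsilon)\ge s$ and $g\ge4m\ge e^{2^j}s$.

Fix a state $y$ and a law $\mu\le e^{58s}P_A$ on its completions. By (H1), some $(j,a)$-box has $\mu$-mass at least $e^{-s/2}$. Let $F$ be its set of positions, and let $\mu'\le e^{s/2}\mu$ be $\mu$ conditioned on it. By (H2),

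$$\mu'(\text{any }(j,a+1)\text{-box})\le\exp\big(59s-s\beta_0^{-2}\big)<\epsilon^n/2.\tag{4}$$

Usability also gives $2s+n\le s/\beta_0\le\epsilon^3|F|$.

*Step 1: a nearly independent set of positions with a known value.* Draw $X\sim\mu'$ and independent uniform positions $\ell_1,\dots,\ell_n\in F$. We generate bits $B_1,\dots,B_n$ in turn. Let $\mu_i$ be the law of $X$ given $\ell_{<i}$ and $B_{<i}$, and put $h_i=\mu_i(x_{\ell_i}=a+1)$.

Round $i$ is *blocked* if $\ell_i$ is unmasked in $y$, or repeats an earlier position, or has $h_i<\epsilon$. In a blocked round, set $B_i=0$. Otherwise set $B_i=1$ with probability $(\epsilon/h_i)\mathbf 1\{X_{\ell_i}=a+1\}$.

Given the positions and the earlier bits, an unblocked bit is exactly Bernoulli($\epsilon$). Every possible bit history therefore has probability at least $\epsilon^n$, and so $\mu_i\le\epsilon^{-n}\mu'$.

Let $F'=\{\ell\in F:\mu_i(x_\ell=a+1)<\epsilon\}$, and suppose that $|F'|\ge\epsilon^3|F|$. Under $\mu_i$, the expected number of $\ell\in F'$ with $x_\ell\le a+1$ is at most

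$$\epsilon|F'|+\beta_a|F|\le2\epsilon|F'|.$$

By Markov's inequality, the $(j,a+1)$-box on $F'$ has $\mu_i$-mass at least $\frac12$. This contradicts (4), so $|F'|<\epsilon^3|F|$.

Each round is thus blocked with probability at most $2\epsilon^3$. Fix positions for which the expected number of blocked rounds is at most $2\epsilon^3n$. By the chain rule,

$$\eta:=\mathrm{KL}\big(B\,\|\,\mathrm{Ber}(\epsilon)^n\big)\le2\epsilon^3n\log\frac1{1-\epsilon}\le4\epsilon^4n .$$

*Step 2: making the set exactly independent.* View $B$ as a subset of $[n]$. Let $S$ keep each of its elements with probability $\epsilon^2$. Let $B'$ be a fresh draw from the law of $B$ given $S$.

Given $B'$, the set $S$ is an $\epsilon^2$-random subset of $B'$. The positions $\ell_i$ with $i\in B'$ are distinct and masked. Hence, for each value of $B'$, writing $a+1$ on $\{\ell_i:i\in S\}$ is a factorized transition. Its result is consistent with $X$, because $S\subseteq B$.

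We next bound the information that $B'$ carries about $X$. Let $R$ be the law of $(B,S,B')$, and let $R_0$ be the same construction started from $B\sim\mathrm{Ber}(\epsilon)^n$. The chain rule gives $\mathrm{KL}(R\|R_0)\le2\eta$.

Under $R_0$, the pairs $(B_i,B_i')$ are independent, with correlation $\varrho=\epsilon^2(1-\epsilon)/(1-\epsilon^3)\le\epsilon^2$. Let $f$ be the density of $(B,B')$ under $R_0$ relative to $\mathrm{Ber}(\epsilon)^{2n}$. Then $\mathbb E_{R_0}f=(1+\varrho^2)^n$. The variational formula for KL divergence gives

$$I(X;B')\le I(B;B')\le2\eta+\mathbb E_R\log f\le4\eta+\log\mathbb E_{R_0}f\le17\epsilon^4n .$$

*Step 3: the move.* Consider the following three conditions.

1. $\Pr(X\mid B')\le e^{s/2}\mu'(X)$. The positive part of the information density has mean at most $I(X;B')+1$. By Markov's inequality, this condition fails with probability at most $\frac14$.
2. $m/2\le|S|\le2m$. Under $R_0$, this fails with probability at most $2e^{-m/8}$. By data processing, under $R$ it fails with probability at most $(\eta+\log2)/(m/8-\log2)\le\frac18$.
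3. $R(S)\ge R_0(S)/16$. This fails with probability at most $\frac1{16}$.

Fix a value of $B'$ given which all three hold with probability at least $\frac12$. Let $\lambda$ be the conditional law of $(X,S)$, restricted to that event. Condition 1 gives $\lambda_X\le e^s\mu$.

Both $\Pr(S\mid B')$ and $\Pr(S\mid x)$ are at most $\epsilon^{2|S|}$, while $R_0(S)\ge\epsilon^{3|S|}e^{-2m}$. Therefore

$$\lambda(x,S)\le\Pr(S\mid B')\frac{\Pr(S\mid x)\,\mu'(x)}{R(S)}\le16\,e^{2m+s/2}\epsilon^{m/2}\mu(x)\le e^{-g}\mu(x).$$

Finally, at most $(en/2m)^{2m}\le\epsilon^{-7m}=e^{28g}$ sets occur, and each has size at most $2m\le g$. ∎

#### Counting the steps

**Lemma B.7.** *After some $k=O(j_{\max})$ steps, there is a certificate with reserve at least $d^{-25}N$ and mass at least $32^{-k}$.*

*Proof.* While $s<d^{-25}N$, apply Lemma B.4. Use Lemma B.6 at the highest usable scale, or Lemma B.5 if no scale is usable. The reserve at least doubles each time, so the condition $32^{-k}\ge e^{-s}$ persists.

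The values of $\log s\le\log N$ at which scale $j$ is unusable lie in $O(1)$ intervals, each of length $O(2^j)$. These intervals depend on $A$ and not on the history.

A step at scale $j<j_{\max}$ starts where scale $j+1$ is unusable, and it raises $\log s$ by at least $2^j$. There are therefore $O(1)$ such steps for each $j$. Similarly, Lemma B.5 is used only where scale $3$ is unusable, and hence $O(1)$ times. Scale $j_{\max}$ is used at most once. ∎

#### Completing the sequence

**Lemma B.8.** *Given a certificate $\gamma$ with reserve $s\ge d^{-25}N$, a further $O(1)$ steps give an output law $Q$ with $\sum_x\min(Q(x),P_A(x))\ge\frac3{32}|\gamma|$.*

*Proof.* Choose $J=O(1)$ probabilities that sum to one and satisfy

$$\pi_1\le d^{-65},\qquad\pi_k\le\pi_{k+1}\le2\pi_k,\qquad\pi_J=d^{-36}.$$

For example, start with $d^{36}$ equal parts and repeatedly halve the first. Each of the $n=L-N$ positions outside $Z$ independently picks step $k$ with probability $\pi_k$. The masked positions of $Z$ use step $J$.

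Let $\Pi$ be the measure on trajectories $\omega=(y_0,\dots,y_J=x)$ obtained by taking $(x,y_0)$ from $\gamma$ and revealing $x$ on this schedule. For $k<J$, the state $y_k$ determines $y_0$. Let $\mu_{y_k}$ be $\gamma(\cdot\mid y_0)$ conditioned on completing $y_k$, and put $a_k=\mu_{y_{k-1}}\{x:y_k\preceq x\}$. Then

$$\Pi(\omega)=\gamma_Y(y_0)\Pr(\tau)\prod_ka_k .$$

For every $k$ and $y$, independently store a completion $z_{k,y}\sim\mu_y$, choosing arbitrarily where $\mu_y$ is undefined. The model follows the schedule above and copies its values from $z_{k,y}$. It gives $\omega$ probability at least $\Pi(\omega)\xi(\omega)$, where

$$\xi(\omega)=\prod_k\frac{\mathbf 1\{y_k\preceq z_{k,y_{k-1}}\}}{a_k},\qquad\mathbb E\,\xi(\omega)=1 .$$

Call $\omega$ *typical* if, for every $k$, step $k$ reveals between $n\pi_k/2$ and $2n\pi_k$ positions outside $Z$, and $a_k\ge d^{-4\pi_kL}$. When the counts are in range, step $k$ reveals at most $3\pi_kL$ tokens in all. The condition on $a_k$ then fails with conditional probability at most $d^{-\pi_kL}$. Together with Chernoff bounds, this shows that typical trajectories carry mass at least $|\gamma|/2$.

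Let $\Phi(x)\le Q(x)$ be the sum of $\Pi(\omega)\xi(\omega)$ over typical trajectories ending at $x$. For typical $\omega$ and $\omega'$, put $I=\{k<J:y_k=y_k'\}$. Independence of the stored draws gives

$$\mathbb E\,\xi(\omega)\xi(\omega')\le\prod_{k\in I}d^{4\pi_{k+1}L}.$$

Fix $\omega$ and $I$. We bound the $\Pi$-mass of the corresponding $\omega'$ ending at $x$. Their initial pairs have mass at most $P_A(x)$, and at most $e^{-s}P_A(x)$ if $0\in I$.

Each $k\in I\setminus\{0\}$ cuts $[J]$ between $k$ and $k+1$. Every position outside $Z$ must fall in the same resulting interval $T$ under both schedules. By the typicality of $\omega$, this has probability at most $\prod_T\pi(T)^{L\pi(T)/4}$.

Assign each cut to its adjacent interval on the side away from a fixed heaviest interval. This assignment is injective, and the interval assigned to cut $k$ has mass in $[\pi_k,\frac12]$. On that range, $t\log(1/t)\ge\pi_k\log(1/\pi_k)\ge36\pi_k\log d$. The probability above is therefore at most $\prod_{k\in I\setminus\{0\}}d^{-9\pi_kL}$.

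Summing over $I$ and $\omega$, and using $\pi_{k+1}\le2\pi_k$ and $s\ge4\pi_1L\log d$, we obtain

$$\mathbb E\Phi(x)^2\le P_A(x)\,\mathbb E\Phi(x)\,\big(1+e^{-s}d^{4\pi_1L}\big)\prod_{k=1}^{J-1}\big(1+d^{-\pi_kL}\big)\le4P_A(x)\,\mathbb E\Phi(x).$$

Apply (3), sum over $x$, and fix a suitable outcome of the stored draws. ∎

*Proof of Proposition B.3.* Lemmas B.7 and B.8 give a tagged model with $\sum_x\min(Q,P_A)\ge e^{-s_0}$. Its output law is an average over at most $e^{2s_0}$ tags. Hence some tag gives an ordinary model $p$ with $\sum_x\min(p,P_A)\ge e^{-3s_0}$.

It follows that $p(x)\ge e^{-3s_0}/(2|A|)$ on at least $e^{-3s_0}|A|/2$ points of $A$. The claim follows from $e^{-s_0}|A_0|\le|A|\le|A_0|$. ∎

#### From likelihood to the ELBO

Let $P'$ be any law on $[d]^L$. For integers $0\le h<\lceil L\log d\rceil$, put $A_h=\{x:P'(x)\ge e^{-h}\}$. For $h=\lceil L\log d\rceil$, let $A_h$ be the whole space. Then $|A_h|\le e^h$, and every $x$ lies in some $A_h$ with $e^{-h}\ge P'(x)/e$.

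Apply Proposition B.3 repeatedly to the uncovered part of each $A_h$. Each set is exhausted after $O(Le^{5s_0})$ rounds. Next apply Lemma B.1 to every model obtained. These models have $O(\log\log L)$ steps, so the factors introduced by the lemma are $e^{O(s_0)}$.

We now have $2^b$ models, with $b=O(s_0)$, such that every $x$ has a member with

$$p^*(x)\ge e^{-O(s_0)}P'(x).$$

Given $P$, apply this construction to its marginal $P'$ on the first $L-b$ positions. Use the second version of Lemma B.2, with the remaining $b$ data positions in place of padding. Since $P'$ at a prefix is at least $P$ at the full sequence,

$$\mathcal L(x)\le-\log P(x)+O(s_0)\qquad\text{for every }x.$$

This takes at most $C_1(1+\log\log(L/s_0))$ steps for some constant $C_1$. Idle steps can be inserted before applying Lemma B.2.

Take $c=1/(2C_1)$ and $s_0=\max(\log^2L,\ Le^{-e^{cK}})$. When $K$ and $L$ exceed suitable constants, we have $b\le L/2$ and $s_0\le L/6$, and the number of steps is at most $K$. In the remaining cases, the uniform model has loss $L\log d$, which satisfies the bound once $C$ is large enough. ∎

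### B.4 Proof of the Lower Bound in Theorem 3.4

Let $r>0$ be small enough in terms of $d$. Put $r_K=r$ and $r_{k-1}=r_k^4$, so that $r_0=r^{4^K}$. We construct $P$ such that every $K$-step model has $\mathrm{KL}(P\|p)\ge r_0L-\log L$.

We may assume $r_0L\ge\log L$. Then $L$ is large, $K\le L$, and $r_k^2L\ge r^{-2}\log L$ for all $k\ge1$.

**The distribution.** Build a tree of depth $K$ in which each node at depth $k-1$ has $\lceil e^{r_k^2L/16}\rceil$ children. The number of nodes at depth $k$ lies between $e^{r_k^2L/16}$ and $e^{r_k^2L/8}$.

Each node at depth $k\ge1$ chooses $\lceil r_kL\rceil$ positions uniformly among those that its ancestors have not chosen, and gives them uniform values. Given the earlier depths, these choices are independent across nodes. The ancestors of such a node occupy at most $r_kL/2$ positions.

A leaf defines a sequence from the assignments on its path, with the value $1$ at all other positions. Let $P$ be the law of the sequence of a uniformly random leaf.

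**One factorized step can aim at few nodes.** For a node $v$ at depth $k$, let $E_v$ be the set of states that have more than $r_kL$ unmasked positions and do not contradict the assignment made at $v$.

Fix a state with that many unmasked positions, and condition on the earlier depths. At least an $r_k/2$ fraction of the positions available to $v$ are unmasked. Each unmasked position that $v$ chooses agrees with the state with probability at most $\frac12$.

Hoeffding (1963, Theorem 4) shows that a continuous convex function of a sample sum has no larger expectation without replacement than with replacement. So the state lies in $E_v$ with probability at most $(1-r_k/4)^{r_kL}\le e^{-r_k^2L/4}$. Consequently, every fixed law $\kappa$ on states satisfies

$$\mathbb E\sum_{v\text{ at depth }k}\kappa(E_v)\le\theta_k:=e^{-r_k^2L/8}.$$

The sum $T=\sum_v\min(1,\kappa(E_v)/\theta_k)$ has conditionally independent terms in $[0,1]$ and mean at most one. Hence $\Pr(T\ge L^2)\le e^{2-L^2}$.

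For any product law, round each coordinate probability up to a multiple of $1/((d+1)L)$ and renormalize. The original law is at most $e$ times the rounded one. There are at most $e^{L^2/2}$ rounded laws. By a union bound, we can fix a tree for which $T<L^2$ for every rounded law and every depth.

For a product law $\kappa$ and a depth $k$, *list* the nodes $v$ for which the rounded law gives $E_v$ mass above $\theta_k$. At most $L^2$ nodes are listed, and

$$\kappa\Big(\bigcup_{v\text{ unlisted}}E_v\Big)\le eL^2\theta_k.\tag{5}$$

**Every model misses half of the data.** Fix a $K$-step model. For each $k$, mark the depth-$k$ nodes that are listed for $p_k(\cdot\mid y)$ for some state $y$ with at most $r_{k-1}L$ unmasked positions.

There are at most $(ed/r_{k-1})^{r_{k-1}L}\le e^{r_k^3L}$ such states. The marked fraction at depth $k$ is therefore at most

$$L^2\exp\big(r_k^3L-r_k^2L/16\big)\le\frac1{2K}.$$

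Let $\mathcal E$ be the set of sequences of leaves whose paths contain no marked node. Then $P(\mathcal E)\ge\frac12$.

Suppose the model outputs a sequence in $\mathcal E$. Let $k$ be the first step at which $Y_k$ has more than $r_kL$ unmasked positions. Such a step exists because $r_K<1$. Then $Y_{k-1}$ has at most $r_{k-1}L$ unmasked positions, and $Y_k\in E_v$ for an unmarked node $v$ at depth $k$. By (5),

$$p(\mathcal E)\le eKL^2\theta_1\le e^{-r_1^2L/10}.$$

Data processing now gives

$$\mathrm{KL}(P\|p)\ge P(\mathcal E)\log\frac1{p(\mathcal E)}-\log2\ge\frac{r_1^2L}{20}-\log2\ge r_0L-\log L .$$

This is the claimed bound for any $C\ge\log(1/r)$. ∎
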